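# Necessary and sufficient conditions for convergence of the modified iterative method of undiscounted dynamic programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The modified iterative method of Hordijk and Tijms is value iteration with a discount factor $\alpha_n$ at the $n$th step. We consider Markovian decision problems with finitely many states and actions and arbitrary chain structure, and factors $0\le\alpha_n\le1$. We find all sequences $\{\alpha_n\}$ for which the iterates, less the appropriate multiple of the maximal average return, converge in every such problem, and we describe the limit. The criterion is that the blocks of an associated horizon distribution have a limiting law of shapes, for each block length. It is strictly weaker than the conditions of Hordijk and Tijms, which for $0<\alpha_n<1$ characterize convergence to the optimal bias in every problem. We also find all sequences for which the method eventually produces only optimal policies in every problem. These are exactly the sequences for which its upper and lower bounds meet in the limit whenever the maximal average return is independent of the initial state.

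## 1. Introduction.

A *model* in this paper is a Markovian decision problem with states $1,\ldots,S$ and finite action sets $A(i)$. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The state and the action at time $t=1,2,\ldots$ are $X_t$ and $\Delta_t$. For a vector $v$ we write $P_{ia}v=\sum_jp_{ij}(a)v(j)$ and $\|v\|=\max_i|v(i)|$. Inequalities and limits of vectors are taken componentwise.

A stationary policy $f$ has reward vector $r(f)$, transition matrix $P(f)$ and average return $\phi(f)=P^*(f)r(f)$, where $P^*(f)$ is the Cesàro limit of the powers of $P(f)$. The maximal average return is the vector $g=\max_f\phi(f)$, whose components may differ. A policy $f$ is optimal if $\phi(f)=g$. If $V_\alpha$ is the maximal $\alpha$-discounted return, then $h=\lim_{\alpha\uparrow1}\{V_\alpha-g/(1-\alpha)\}$ is called the optimal bias.

Throughout, $0\le\alpha_n\le1$. Starting from a vector $y_0$ and from $\gamma_0=0$, the modified iterative method computes

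$$y_n(i)=\max_{a\in A(i)}\{r(i,a)+\alpha_nP_{ia}y_{n-1}\},\qquad \gamma_n=1+\alpha_n\gamma_{n-1}. \tag{1}$$

Bather [2] studied the choice $\alpha_n=1-1/n$. Hordijk and Tijms [7] proved that $y_n-\gamma_ng$ converges if $g$ has equal components and

(i) $0<\alpha_n<1$ for $n\ge2$; (ii) $\alpha_n\to1$; (iii) $\alpha_2\cdots\alpha_n\to0$; (iv) $\sum_{k=2}^n\alpha_n\cdots\alpha_k|\alpha_k-\alpha_{k-1}|\to0$.

Federgruen and Schweitzer [4] treated nonstationary iterations for models whose data are only approximated. For $\alpha_n\equiv1$, Schweitzer and Federgruen [12] characterized the *models* in which convergence takes place. Here we characterize the *sequences* that give convergence in all models.

The vectors $\alpha_{n+1}y_n$ form an iteration of the type introduced by Halpern [6]. The usual hypotheses for that iteration are $\sum|\alpha_n-\alpha_{n-1}|<\infty$ (Wittmann [15]) or $|\alpha_n-\alpha_{n-1}|=o(1-\alpha_n)$ (Xu [16]). Given (i)–(iii), each of them implies (iv). Suzuki [14] dispensed with such a hypothesis, but for an averaged iteration and smooth norms. Lee and Ryu [8] and Zurek and Chen [18] obtained residual bounds of order $1/n$ for Halpern-type methods in multichain models, and Loff and Skomra [9] applied the iteration to deterministic mean-payoff games. Renault and Venel [11] and Ziliotto [17] proved convergence of weighted averages of rewards when the variation of the weights tends to zero. Ziliotto also pointed out that small weights alone fail for periodic chains. As far as we know, no necessary and sufficient condition has been given for (1).

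To state our conditions, define probability distributions $\theta_n$ on $\{1,\ldots,n\}$, extended by zero, by $\theta_1(1)=1$ and

$$\theta_n(1)=1-\alpha_n,\qquad\theta_n(t+1)=\alpha_n\theta_{n-1}(t)\qquad(n\ge2,\ t\ge1). \tag{2}$$

The mean of $\theta_n$ is $\gamma_n$. When $y_0=0$, the vector $y_n$ is the maximal expected total reward up to an independent, unannounced horizon with distribution $\theta_n$.

A *test function of order* $d$ is a continuous real function $\Phi$ on $[0,\infty)^d$ with $\Phi(cb)=c\Phi(b)$ for all $c\ge0$. Put

$$M_n(\Phi)=\sum_{l\ge0}\Phi\big(\theta_n(ld+1),\ldots,\theta_n(ld+d)\big),\qquad I_n=\sum_{t\ge1}|\theta_n(t+1)-\theta_n(t)|. \tag{3}$$

We use three conditions, in which test functions of all orders are allowed.

**(H1)** $M_n(\Phi)$ converges for every test function $\Phi$.

**(H2)** $I_n\to0$.

**(H3)** $\alpha_n\to1$, and $M_n(\Phi)-M_{n-1}(\Phi)\to0$ for every test function $\Phi$.

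Condition (H1) can be read as follows. Cut $\theta_n$ into consecutive blocks of length $d$, draw a block with probability equal to its mass, and normalize it. Then (H1) says that, for each $d$, the law of this random shape converges weakly.

In section 2 we prove the main result: $y_n-\gamma_ng$ converges in every model if and only if (H1) holds. Thus (H1) replaces all of (i)–(iv), and the assumption on $g$ is dropped. We then show that, under (i), the conditions (ii)–(iv) amount to (H2), which is the exact condition for the limit to be $h$ in every model. Sequences such as $\alpha_n=1-(2+\cos n)/(3n)$ satisfy (H1) but not (iv).

In section 3 we show that (H3) is the exact condition for the conclusions of [7] on bounds and policies. Necessity always refers to all models together; a particular model may need less.

## 2. Asymptotic behaviour of the iterates.

Write $\lambda_n=1-\alpha_n$ and $\bar\theta_n=\max_t\theta_n(t)$. For $1\le k\le n$ let $\pi_{n,k}=\alpha_{k+1}\cdots\alpha_n$, with $\pi_{n,n}=1$. By (2),

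$$\theta_n(t+n-k)=\pi_{n,k}\,\theta_k(t)\qquad(t\ge1). \tag{4}$$

In particular $\theta_n(n-k+1)=\lambda_k\pi_{n,k}$ for $k\ge2$. For $n\ge2$ we have

$$\lambda_n\le\bar\theta_n\le I_n,\qquad\pi_{n,k}\le k\bar\theta_n,\qquad\gamma_n\ge\sum_{t\ge0}(1-t\bar\theta_n)^+\ge\frac1{2\bar\theta_n}. \tag{5}$$

For a given $d$, let $\omega_n(t)=\sum_{l\ge0}\theta_n(ld+t)$. We need an auxiliary condition.

**(E)** $\omega_n(t)\to1/d$ for all $d$ and all $1\le t\le d$.

LEMMA 1. *(a) If (H1) holds, then $\alpha_n$ has a limit. If this limit is 1, then (H3) holds. (b) (H3) implies (E), and (E) implies $\bar\theta_n\to0$.*

PROOF. The number $\omega_n(t)$ is $M_n(\Phi)$ for the $t$th coordinate function $\Phi$. By (2), $\omega_n(t+1)=\alpha_n\omega_{n-1}(t)$ for $1\le t<d$.

For $d=2$ this reads $1-\omega_n(1)=\alpha_n\omega_{n-1}(1)$. Under (H1) the limit of $\omega_n(1)$ is therefore at least $1/2$, so $\alpha_n$ converges. This gives (a).

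Under (H3) we get $\omega_n(t+1)-\omega_n(t)\to0$. Since $\sum_{t\le d}\omega_n(t)=1$, (E) follows. Finally, $\bar\theta_n\le\max_{t\le d}\omega_n(t)$ for every $d$. ∎

By (5), condition (E) gives $\alpha_n\to1$ and $\pi_{n,k}\to0$ for each $k$. Hence, under (E), every real sequence $\{\sigma_n\}$ satisfies

$$\sigma_n\le\alpha_n\sigma_{n-1}\text{ for all large }n\quad\Longrightarrow\quad\limsup\sigma_n\le0. \tag{6}$$

Now fix a model. By Blackwell [3] and Miller and Veinott [10], some stationary policy $f^*$ is $\alpha$-discount optimal for all $\alpha$ near 1, and there is a vector $h_1$ with
$$V_\alpha=g/(1-\alpha)+h+(1-\alpha)h_1+O((1-\alpha)^2).$$
The quantity $V_\alpha(i)-r(i,a)-\alpha P_{ia}V_\alpha$ is nonnegative, and for $\alpha$ near 1 it vanishes at $a=f^*(i)$. Its first three coefficients in powers of $1-\alpha$ are

$$\begin{aligned}c_{-1}(i,a)&=g(i)-P_{ia}g,\\ c_0(i,a)&=h(i)+P_{ia}g-r(i,a)-P_{ia}h,\\ c_1(i,a)&=h_1(i)+P_{ia}h-P_{ia}h_1.\end{aligned}$$

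So $(c_{-1},c_0,c_1)$ is lexicographically nonnegative, and it is zero for $a=f^*(i)$. Put

$$u=-h,\qquad x_n=y_n-\gamma_ng-h,\qquad B(i)=\{a:c_{-1}(i,a)=0\},$$
$$(Fv)(i)=\max_{a\in B(i)}\{-c_0(i,a)+P_{ia}v\}.$$

The map $F$ is monotone and commutes with the addition of constants, so it is nonexpansive. Also $F0=0$.

The next lemma removes the assumption on $g$. A similar elimination of actions is used in [8].

LEMMA 2. *There is a constant $G$, depending only on the model and $y_0$, such that $\|x_n\|\le G$ for all $n$. Whenever $\gamma_n\ge G$, all maximizing actions in (1) lie in $B(i)$, and*

$$x_n=F(\alpha_nx_{n-1}+\lambda_nu). \tag{7}$$

PROOF. Substitution in (1) gives, with the same maximizing actions,

$$x_n(i)=\max_{a\in A(i)}\{-\gamma_nc_{-1}(i,a)-c_0(i,a)+P_{ia}(\alpha_nx_{n-1}+\lambda_nu)\}.$$

The choice $a=f^*(i)$ shows by induction that $x_n$ is bounded below by the least component of $x_0$ and $u$. Next, take $m$ so large that $mc_{-1}+c_0\ge0$ for all pairs $(i,a)$. Then

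$$x_n(i)-mg(i)\le\max_aP_{ia}\{\alpha_n(x_{n-1}-mg)+\lambda_n(u-mg)\},$$

so $x_n-mg$ is bounded above by the greatest component of $x_0-mg$ and $u-mg$. Given these bounds, an action with $c_{-1}>0$ cannot be maximizing once $\gamma_n$ is large. ∎

If $\alpha_n\to1$, then $\gamma_n\to\infty$. In that case (7) holds for all large $n$, and

$$x_n-Fx_{n-1}\to0. \tag{8}$$

Let $\mathcal H=\{v:Fv\le v\}$. This set is convex, contains $0$, and is invariant under the addition of constants. Call a pair $(i,a)$ with $a\in B(i)$ *critical* if
$$v(i)=-c_0(i,a)+P_{ia}v\qquad\text{for all }v\in\mathcal H.$$
Taking $v=0$ shows that $c_0=0$ on critical pairs. Let $K(i)$ be the set of critical actions at $i$, and call $i$ critical if $K(i)$ is nonempty.

By averaging finitely many elements of $\mathcal H$ and adding a constant, we obtain $s\in\mathcal H$ with

$$s\ge u,\qquad s(i)>-c_0(i,a)+P_{ia}s\quad\text{for all }a\in B(i)\setminus K(i). \tag{9}$$

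The following structure is known in other forms (Schweitzer and Federgruen [13], Akian and Gaubert [1]). We include a short proof.

LEMMA 3. *There is a Markov matrix $Q$ on the critical states whose $i$th row is a mixture, with strictly positive weights, of the rows $P_{ia}$, $a\in K(i)$. The critical states split into closed irreducible classes of $Q$, and each $v\in\mathcal H$ is constant on each class.*

PROOF. Suppose that $v(i)\ge P_{ia}v$ for all critical pairs. Then $s+\epsilon v\in\mathcal H$ for small $\epsilon>0$, so all these inequalities are equalities. Stiemke's theorem of the alternative now gives numbers $q(i,a)>0$, indexed by the critical pairs, with

$$\sum_{(i,a)}q(i,a)p_{ij}(a)=\sum_{a\in K(j)}q(j,a)\qquad\text{for all }j.$$

In particular, critical actions lead only to critical states. Choose $a\in K(i)$ with probability proportional to $q(i,a)$. The resulting matrix $Q$ has the strictly positive invariant measure $q(i)=\sum_aq(i,a)$, so all its states are recurrent. Each $v\in\mathcal H$ satisfies $v=Qv$ on a class and is therefore constant there. ∎

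A class of period $p$ splits into $p$ cyclic *subclasses*, and every critical action leads from one subclass into the next.

For a nonnegative sequence $\theta$ of finite support and a critical state $i$, define

$$W(\theta)(i)=\max E\Big\{\sum_{t\ge1}\theta(t)u(X_{t+1})\,\Big|\,X_1=i\Big\},$$

the maximum being over policies that use only critical actions. Then
$$W(\theta)(i)=\max_{a\in K(i)}P_{ia}\{\theta(1)u+W(\theta(\cdot+1))\}.$$
The vectors $z_n=W(\theta_n)$ are bounded, and by (2) they satisfy

$$z_n(i)=\max_{a\in K(i)}P_{ia}(\alpha_nz_{n-1}+\lambda_nu)\qquad(n\ge2). \tag{10}$$

LEMMA 4. *There are numbers $\kappa_t\ge0$ with $\kappa=\sum_t\kappa_t<\infty$ such that, for all $\theta$ and all $i,j$ in the same subclass,*

$$|W(\theta)(i)-W(\theta)(j)|\le\sum_t\kappa_t\theta(t).$$

PROOF. We adapt Doeblin's coupling. Choose a common multiple $m$ of the periods and $\eta\in(0,1)$ such that $Q^m(k,l)\ge\eta$ whenever $k$ and $l$ lie in the same subclass.

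Let $\{X_t\}$ start at $i$ and follow a Markov policy attaining $W(\theta)(i)$. Let $\{Y_t\}$ be an independent chain with matrix $Q$, started at $j$, and let $\tau$ be the first time at which the two chains meet. At each time they are in the same subclass. Conditioning on the path of $X$, we get
$$\Pr\{\tau>t+1\}\le(1-\eta)^{\lfloor t/m\rfloor}.$$

Put $X'_t=Y_t$ for $t<\tau$ and $X'_t=X_t$ for $t\ge\tau$. Given the joint past, each transition of $X'$ is a mixture of critical actions. Backward induction therefore gives $W(\theta)(j)\ge E\sum_t\theta(t)u(X'_{t+1})$. Hence
$$W(\theta)(i)-W(\theta)(j)\le\sum_t\kappa_t\theta(t),\qquad\kappa_t=2\|u\|(1-\eta)^{\lfloor t/m\rfloor}.$$
Now interchange $i$ and $j$. ∎

The next lemma reduces the control problem within a class to a sum over blocks.

LEMMA 5. *Assume (E). Let $i$ be critical, and let $d$ be a multiple of the period of its class. For $b\in[0,\infty)^d$, extended by zeros, put $\Phi(b)=W(b)(i)$. Then $\Phi$ is a test function, and*

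$$\limsup_{n\to\infty}|z_n(i)-M_n(\Phi)|\le\kappa/d.$$

PROOF. The function $\Phi$ is a maximum of finitely many linear forms, so it is a test function.

Let $D$ be the subclass of $i$, and cut a sequence $\theta$ into blocks $b_0,b_1,\ldots$ of length $d$. From any $j\in D$, critical actions bring the system back to $D$ after $d$ steps. Hence

$$\min_DW(\theta(\cdot+d))\le W(\theta)(j)-W(b_0)(j)\le\max_DW(\theta(\cdot+d)).$$

By Lemma 4, $|W(b_0)(j)-\Phi(b_0)|\le\sum_{t\le d}\kappa_tb_0(t)$. Induction on the number of blocks gives

$$\Big|W(\theta)(j)-\sum_l\Phi(b_l)\Big|\le\sum_{t=1}^d\kappa_t\sum_lb_l(t)\qquad\text{for all }j\in D.$$

For $\theta=\theta_n$ the right side is $\sum_{t\le d}\kappa_t\omega_n(t)$, whose limit is at most $\kappa/d$. ∎

We now pass from the classes to the whole model. For critical $i$, let $m_n(i)$ be the minimum of $x_n-z_n$ over the subclass of $i$. The vector $m_{n-1}$ is constant on the next subclass. Restricting the maximum in (7) to critical actions and using (10), we find under (E) that

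$$m_n(i)\ge\alpha_nP_{ia}m_{n-1}\qquad\text{for all critical pairs and all large }n. \tag{11}$$

Applying (6) to $\sigma_n=-\min_im_n(i)$ gives

$$\liminf(x_n-z_n)\ge0\quad\text{on the critical states.} \tag{12}$$

Upper bounds come from the next lemma. Its proof uses perturbation by a strict supersolution, a device familiar from the theory of viscosity solutions.

LEMMA 6. *Assume (E). Let $\{v_n\}$ be a bounded sequence of vectors such that*

*(a) $v_n(i)\ge P_{ia}(\alpha_nv_{n-1}+\lambda_nu)$ for all critical pairs and all large $n$;*

*(b) $\liminf(v_n-Fv_{n-1})\ge0$.*

*Then $\limsup(x_n-v_n)\le0$.*

PROOF. Fix $0<\epsilon<1$ and put $v'_n=(1-\epsilon)v_n+\epsilon s$. We claim that, for all large $n$ and all $a\in B(i)$,

$$v'_n(i)\ge-c_0(i,a)+P_{ia}(\alpha_nv'_{n-1}+\lambda_nu).$$

For a critical pair this follows from (a), since $c_0=0$ and $s(i)=P_{ia}s\ge P_{ia}(\alpha_ns+\lambda_nu)$. For any other pair, (b) and $\lambda_n\to0$ show that the lower limit of the difference of the two sides is at least $\epsilon\{s(i)+c_0(i,a)-P_{ia}s\}$. This is positive by (9), which proves the claim.

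Comparison with (7) shows that $\sigma_n=\max_i\{x_n(i)-v'_n(i)\}$ satisfies $\sigma_n\le\alpha_n\sigma_{n-1}$ for large $n$. Apply (6) and let $\epsilon\to0$. ∎

For necessity we construct models that compute $M_n$. For a finite nonempty set $Z\subset\mathbb R^d$, put $\Phi_Z(b)=\max_{\zeta\in Z}\zeta\cdot b$.

The *test model* of $Z$ has the states $(\zeta,t)$ with $\zeta\in Z$ and $1\le t\le d$. For $t<d$, the only move from $(\zeta,t)$ is to $(\zeta,t+1)$. From $(\zeta,d)$ one may move to any $(\zeta',1)$. Put $\psi(\zeta,t)=\zeta_t$, and let a move from $i$ to $j$ earn $\psi(j)-\psi(i)$. This model is deterministic and communicating, and $g=0$.

LEMMA 7. *(a) In the test model with $y_0=0$, we have $y_n(i)+\psi(i)=M_n(\Phi_Z)$ at each state $i=(\zeta,d)$. (b) In (H1) and (H3) it is enough to consider the functions $\Phi_Z$.*

PROOF. The rewards telescope, so at every state

$$y_n(i)+\psi(i)=\max\sum_t\theta_n(t)\psi(X_{t+1}), \tag{13}$$

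the maximum being over paths with $X_1=i$. From $(\zeta,d)$, a path makes one free choice from $Z$ for each block. This proves (a).

Sums and maxima of functions $\Phi_Z$ are again of this form. Their differences therefore form a vector lattice containing all linear forms. By the Stone–Weierstrass theorem, this lattice is dense in the continuous functions on the simplex $\{b\ge0:\sum_tb(t)=1\}$. Since $M_n$ is linear in $\Phi$, and $|M_n(\Phi)|$ is at most the maximum of $|\Phi|$ on the simplex, (b) follows. ∎

We can now prove the main result.

THEOREM 1. *For a sequence with $0\le\alpha_n\le1$, the following are equivalent.*

*(a) Condition (H1) holds.*

*(b) In every model and for every $y_0$, the sequence $y_n-\gamma_ng$ has a finite limit.*

*(c) In every deterministic communicating model with $g=0$, the sequence $y_n$ started at $y_0=0$ has a finite limit.*

*If they hold, then $\alpha_n$ has a limit $\alpha$. If $\alpha<1$, then $y_n\to V_\alpha$. If $\alpha=1$, then $z=\lim z_n$ exists and $y_n-\gamma_ng\to h+x^*$, where $x^*$ is the smallest $v\in\mathcal H$ with $v\ge z$ on the critical states. In this case $Fx^*=x^*$, and $x^*$ does not depend on $y_0$.*

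PROOF. Clearly (b) implies (c), and (c) implies (a) by Lemma 7. Assume (a). By Lemma 1, $\alpha_n$ has a limit $\alpha$.

Suppose first that $\alpha<1$. Then $\gamma_n\to1/(1-\alpha)$, and
$$\|y_n-V_\alpha\|\le\alpha_n\|y_{n-1}-V_\alpha\|+|\alpha_n-\alpha|\,\|V_\alpha\|.$$
Hence $y_n\to V_\alpha$.

Now let $\alpha=1$, so that (E) holds by Lemma 1. By (H1) and Lemma 5, the upper and lower limits of $z_n(i)$ differ by at most $2\kappa/d$, for arbitrarily large $d$. Thus $z=\lim z_n$ exists. From (10) we get $z\ge Qz$, so $z$ is constant on each class.

Let $v\in\mathcal H$ satisfy $v\ge z$ on the critical states. Put $v_n=v+z_n-z$ on the critical states and $v_n=v$ elsewhere. On each class $v-z$ is a nonnegative constant. For a critical pair, (10) therefore gives

$$P_{ia}(\alpha_nv_{n-1}+\lambda_nu)\le z_n(i)+\alpha_n\{v(i)-z(i)\}\le v_n(i).$$

Moreover $v_n\to v$ and $Fv\le v$. Lemma 6 applies and yields

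$$\limsup x_n\le v. \tag{14}$$

Put $x^*=\liminf x_n$, which is finite by Lemma 2. By (8) and the monotonicity and continuity of $F$, we have $x^*\in\mathcal H$. By (12), $x^*\ge z$ on the critical states. We may thus take $v=x^*$ in (14), which proves that $x_n\to x^*$.

For general $v$, (14) gives the minimality of $x^*$, and hence its independence of $y_0$. Finally, (8) gives $Fx^*=x^*$. ∎

The next theorem explains the role of condition (iv). Part (a) is a quantitative counterpart, for the bias, of the results on slowly varying weights in [11] and [17].

THEOREM 2. *(a) For each model and each $y_0$ there is a constant $\Lambda$ such that $\|y_n-\gamma_ng-h\|\le\Lambda I_n$ for all $n\ge1$ and all sequences with $0\le\alpha_n\le1$.*

*(b) There is a model with four states in which, for $y_0=0$, we have $\|y_n-\gamma_ng-h\|\ge I_n/2$ for all $n\ge1$ and all such sequences. Consequently, $y_n-\gamma_ng\to h$ in every model if and only if (H2) holds.*

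*(c) Under (i), condition (H2) is equivalent to (ii), (iii) and (iv) together.*

PROOF. (a) Choose $0<\delta<1$ so small that $1/(2\delta)\ge G$ and that $c_0+\lambda c_1\ge0$ for all $a\in B(i)$ and all $0\le\lambda\le\delta$. Since $P_{ia}u=h_1(i)-P_{ia}h_1-c_1(i,a)$, we have for such $a$ and $\lambda$

$$-c_0(i,a)+\lambda P_{ia}u\le\lambda\{h_1(i)-P_{ia}h_1\}, \tag{15}$$

with equality for $a=f^*(i)$.

Fix $n$. Let $N$ be the largest $k\le n$ with $\bar\theta_k>\delta$; it exists because $\bar\theta_1=1$. By (4), $\pi_{n,N}\le I_n/\delta$. For $N<k\le n$, (5) gives $\lambda_k\le\delta$ and $\gamma_k\ge G$, so (7) holds at step $k$. Iterating (7) and writing $k=n-t+1$, we obtain

$$x_n(i)=\max E\Big[\sum_{t=1}^{n-N}\pi_{n,k}\{-c_0(X_t,\Delta_t)+\lambda_ku(X_{t+1})\}+\pi_{n,N}\,x_N(X_{n-N+1})\Big],$$

where $X_1=i$ and $\Delta_t\in B(X_t)$. By (15), the expectation of the sum is at most
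$$\sum_{t=1}^{n-N}\theta_n(t)E\{h_1(X_t)-h_1(X_{t+1})\},$$
with equality under $f^*$. Summation by parts bounds the absolute value of this expression by $\|h_1\|(I_n+2\bar\theta_n)$. Hence $\|x_n\|\le(3\|h_1\|+G/\delta)I_n$.

(b) Take the test model of $Z=\{(1,-1),(-1,1)\}$. By (13), the value of $y_n+\psi$ is

$$\sum_{t\text{ odd}}|\theta_n(t+1)-\theta_n(t)|\ \text{ at }(\zeta,2),\qquad\zeta_2\theta_n(1)+\sum_{t\text{ even}}|\theta_n(t+1)-\theta_n(t)|\ \text{ at }(\zeta,1).$$

Taking $\zeta_2=1$ and adding, we see that $\|y_n+\psi\|\ge I_n/2$. The same formulas with the weights $(1-\alpha)\alpha^{t-1}$ give $\|V_\alpha+\psi\|\le2(1-\alpha)$. Thus $h=-\psi$.

(c) By (5), (H2) implies (ii) and (iii). So assume (i)–(iii); then $\pi_{n,k}\to0$ for every $k$. For $3\le k\le n$ and $t=n-k+1$,

$$\theta_n(t)-\theta_n(t+1)=\alpha_n\cdots\alpha_k(\alpha_{k-1}-\alpha_k)+\lambda_k\theta_n(t).$$

For any fixed $N\le n$, the last terms sum to at most $\pi_{n,N}+\sup_{k>N}\lambda_k$, so their sum tends to zero. The remaining terms of $I_n$ and of the sum in (iv) are $O(\pi_{n,2})$. Hence $I_n$ and the sum in (iv) differ by $o(1)$. ∎

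For a large family of sequences, (H1) can be checked by ordinary averaging.

LEMMA 8. *Let $\alpha_n=1-\xi_n/n$ with $0<\delta\le\xi_n\le1$, and let $\Phi$ be a test function of order $d$. Put $\beta_n=(\xi_n,\ldots,\xi_{n-d+1})$ and $|\beta_n|=\xi_n+\cdots+\xi_{n-d+1}$. Suppose that, along one residue class modulo $d$, the arithmetic means of $\Phi(\beta_n)$ and of $|\beta_n|$ converge. Let $\mu$ be the quotient of the two limits. Then $M_n(\Phi)\to\mu$ along this class.*

PROOF. By (4), for $n>d$,

$$M_n(\Phi)=\Phi(\theta_n(1),\ldots,\theta_n(d))+\pi_{n,n-d}M_{n-d}(\Phi). \tag{16}$$

The first term on the right is $\Phi(\beta_n)/n+o(1/n)$, and $\pi_{n,n-d}=1-|\beta_n|/n+O(n^{-2})$.

Let $\Sigma_n$ be the sum of $\Phi(\beta_k)-\mu|\beta_k|$ over the indices $d\le k\le n$ in the class. By hypothesis $\Sigma_n=o(n)$. For $e_n=M_n(\Phi)-\mu-\Sigma_n/n$, relation (16) gives
$$e_n=\pi_{n,n-d}\,e_{n-d}+o(1/n).$$
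Since $\pi_{n,n-d}\le1-\delta/n$, it follows that $e_n\to0$. ∎

REMARK 1. Let $\xi_n=(2+\cos n)/3$. By Weyl's equidistribution theorem the means in Lemma 8 converge, and their limits do not depend on the residue class. Hence (H1) holds.

The same is true almost surely when the $\xi_n$ are independent with a common nondegenerate distribution on $[\delta,1]$. To see this, apply the strong law of large numbers to a countable dense set of test functions.

In both cases the function $\Phi_0(b)=|b(1)-b(2)|$ has $\lim M_n(\Phi_0)>0$. Since $I_n\ge M_n(\Phi_0)$, condition (iv) fails. For these sequences $y_n-\gamma_ng$ converges in every model, although in the model of Theorem 2(b) its limit is not $h$.

REMARK 2. Nonlinear test functions cannot be omitted. If every state has a single action, the function $\Phi$ in Lemma 5 is linear. Then (E) alone makes $z_n$ converge, and the proof of Theorem 1 shows that $y_n-\gamma_ng$ converges.

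Now take $\xi_n=(2+\cos\lfloor n/2\rfloor)/3$. Its mean along every arithmetic progression is $2/3$, so (E) holds by Lemma 8. But $M_n(\Phi_0)$ tends to zero along the odd integers and to a positive limit along the even integers. This sequence gives convergence for every uncontrolled finite chain, yet it violates both (H1) and (H3).

## 3. Convergence of the bounds and optimality of the policies.

Let $\Gamma_n$ be the set of stationary policies that attain the maximum in (1) at every state. Let $L_n$ and $U_n$ be the least and the greatest component of $y_n-\alpha_ny_{n-1}$. Hordijk and Tijms [7, section 3] showed that, for any sequence $\{\alpha_n\}$,

$$L_n\le\phi(f)(i)\le g(i)\le U_n\qquad\text{for all }i\text{ and all }f\in\Gamma_n. \tag{17}$$

Under (i)–(iv) and for constant $g$, they also showed that $U_n-L_n\to0$ and that the policies in $\Gamma_n$ are eventually optimal. We shall see that these conclusions do not even require convergence of $y_n-\gamma_ng$.

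The recurrence argument in the next lemma goes back to Freudenthal and Hurewicz [5].

LEMMA 9. *Suppose that $\alpha_n\to1$.*

*(a) If $\varphi$ is a linear functional with $\liminf\varphi(x_n-x_{n-1})\ge0$, then $\varphi(x_n-x_{n-1})\to0$.*

*(b) If $i$ and $j$ lie in the same subclass, then $x_n(i)-x_n(j)\to0$.*

PROOF. Let $\Omega$ be the compact set of limit points of $\{x_n\}$. By (8), $F\Omega=\Omega$, and the limit points of $x_n-x_{n-1}$ are exactly the vectors $Fw-w$ with $w\in\Omega$.

Given $w\in\Omega$, choose $w_0=w,w_1,w_2,\ldots$ in $\Omega$ with $Fw_{k+1}=w_k$. For each $\epsilon>0$ there are $k<l$ with $\|w_k-w_l\|<\epsilon$. Applying $F^l$ gives $\|F^{l-k}w-w\|<\epsilon$.

Under the hypothesis of (a), $\varphi\circ F\ge\varphi$ on $\Omega$, so
$$\varphi(w)\le\varphi(Fw)\le\varphi(F^{l-k}w).$$
Letting $\epsilon\to0$ gives $\varphi(Fw)=\varphi(w)$. This proves (a).

On a class $C$ we have $Fw\ge Qw$. Apply (a) to $\varphi(w)=\sum_{i\in C}q(i)w(i)$, where $q$ is the positive invariant measure of $Q$. It follows that $Fw=Qw$ on $C$ for every $w\in\Omega$. Hence $w=Q^kw_k$ on $C$ for all $k$.

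The $w_k$ are bounded, and the difference of rows $i$ and $j$ of $Q^k$ tends to zero. Thus $w(i)=w(j)$ for every $w\in\Omega$, which proves (b). ∎

THEOREM 3. *For a sequence with $0\le\alpha_n\le1$, the following are equivalent.*

*(a) Condition (H3) holds.*

*(b) In every model and for every $y_0$, we have $y_n-\alpha_ny_{n-1}\to g$, and for all large $n$ every policy in $\Gamma_n$ is optimal.*

*(c) In every model with constant $g$, and for $y_0=0$, we have $U_n-L_n\to0$.*

*(d) In every model with constant $g$, and for $y_0=0$, every policy in $\Gamma_n$ is optimal for all large $n$.*

PROOF. Assume (a). Then (E) holds, and Lemma 5 gives $\limsup|z_n(i)-z_{n-1}(i)|\le2\kappa/d$ for arbitrarily large $d$. Thus $z_n-z_{n-1}\to0$.

By Lemma 4 and $\bar\theta_n\to0$, the oscillation of $z_n$ on each subclass tends to zero. By Lemma 9(b), the same is true of $x_n$. Hence $x_n-z_n-m_n\to0$ on the critical states.

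Put $v_n=z_n+\alpha_nm_{n-1}$ on the critical states and $v_n=x_{n-1}$ elsewhere. Then $v_n-x_{n-1}\to0$, so hypothesis (b) of Lemma 6 follows from (8). For a critical pair and large $n$, (10) and (11) give

$$P_{ia}(\alpha_nv_{n-1}+\lambda_nu)\le z_n(i)+\alpha_n\alpha_{n-1}P_{ia}m_{n-2}\le z_n(i)+\alpha_nm_{n-1}(i)=v_n(i).$$

Lemma 6 now yields $\limsup(x_n-x_{n-1})\le0$. Applying Lemma 9(a) to the negative of each coordinate, we get $x_n-x_{n-1}\to0$. Therefore

$$y_n-\alpha_ny_{n-1}-g=x_n-\alpha_nx_{n-1}+\lambda_nh\to0.$$

The policies are handled as in [7]. For large $n$ and $f\in\Gamma_n$, Lemma 2 gives $P(f)g=g$, and hence $P^*(f)g=g$. Multiplying $r(f)+\alpha_nP(f)y_{n-1}=y_n$ by $P^*(f)$, we find

$$\phi(f)-g=P^*(f)(y_n-\alpha_ny_{n-1}-g).$$

The right side tends to zero uniformly in $f$. As there are finitely many stationary policies, (b) follows.

Clearly (b) implies (c). By (17) and the same finiteness, (c) implies (d).

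Assume (d). Take a test model, a state $i=(\zeta,d)$ in it, and $\epsilon>0$. Add a state $o$ with two actions: stay at $o$ with reward $-\epsilon$, or move to $i$ with reward $-1$. The enlarged model has $g=0$, and the iterates at the old states are unchanged.

A policy that stays at $o$ is not optimal. So for all large $n$,
$$y_n(o)=-1+\alpha_ny_{n-1}(i)>-\epsilon+\alpha_ny_{n-1}(o).$$
Substituting the equality at step $n-1$ into the inequality at step $n$ gives

$$\lambda_n<\epsilon+\alpha_n\{y_{n-1}(i)-\alpha_{n-1}y_{n-2}(i)\}\qquad\text{for all large }n. \tag{18}$$

For $Z=\{0\}$ we have $y_n(i)=0$. Since $\epsilon$ is arbitrary, (18) shows that $\alpha_n\to1$.

For general $Z$ the numbers $y_n(i)$ are bounded, so (18) gives $\liminf\{y_n(i)-y_{n-1}(i)\}\ge0$. By Lemma 9(a), applied to the test model, this difference tends to zero. Lemma 7 now gives (H3). ∎

REMARK 3. Among sequences with $\alpha_n\to1$ we have

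$$\text{(H2)}\ \Longrightarrow\ \text{(H1)}\ \Longrightarrow\ \text{(H3)}\ \Longrightarrow\ \text{(E)}.$$

By Remarks 1 and 2, the first and last implications are strict. So is the middle one.

To see this, let $n_j=j!$. On the intervals $(n_j,n_{j+1}]$ use alternately $\xi_n=1$ and $\xi_n=(2+\cos n)/3$. Fix $\Phi$ of order $d$. Let $M_n^{(j)}$ be the value of $M_n(\Phi)$ for the unspliced sequence used on the $j$th interval, and let $\mu_j$ be its limit.

For large $j$ and $n$ in that interval, choose $k\equiv n\pmod d$ with $n_j\le k<n_j+d$. By (16),

$$M_n(\Phi)-M_n^{(j)}=\pi_{n,k}\{M_k(\Phi)-M_k^{(j)}\}.$$

Since $\pi_{n_{j+1},n_j}\to0$, we have $M_n(\Phi)=\mu_j+o(1)$ at the last $d+1$ indices of the interval. Applying this to the preceding interval and using (16) once more gives $M_k(\Phi)=\mu_{j-1}+o(1)$. Thus, uniformly on the $j$th interval,

$$M_n(\Phi)=\mu_j+\pi_{n,n_j}(\mu_{j-1}-\mu_j)+o(1).$$

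Hence (H3) holds. For $\Phi_0$ the numbers $\mu_j$ alternate between zero and a positive value, so (H1) fails. With this sequence the method eventually produces optimal policies in every model, although $y_n-\gamma_ng$ fails to converge in a model with four states.
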